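\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vf}{V_{\mathrm{free}}}

\title{Equivariant Frames and the Distance to Discontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonicalization and frame averaging make an arbitrary network invariant, but Dym, Lawrence and Siegel showed that on point clouds they must introduce discontinuities. Their theorems produce one bad input and leave open whether typical inputs are affected. We determine, up to factors depending only on $d$, the least possible probability that a Gaussian cloud of $n$ points in $\RR^d$ lies within distance $\eps$ of a discontinuity of a frame with $N$ elements. For permutations, $d\ge3$ and every $N\le n!/2^n$, this probability is $\min\{1,\eps\,n^{1/2+1/d}N^{-1/(2dn)}\}$. In the plane there is an additional logarithmic factor, which we also determine. Thus most clouds are polynomially close to a discontinuity, and for $d\geq 3$ a frame of exponential size is only a constant factor more robust than the best canonicalization. For $SO(d)$ and $O(d)$ with $n\ge d+4$, the probability is $\min\{1,\eps\}^\kappa$ with an explicit $\kappa\in\{1,2,4\}$.
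\end{abstract}

\section{Introduction}

Many learning tasks on point clouds are invariant to reordering or rotating the points. A convenient way to build in such a symmetry is to average a generic network over a small, input-dependent set of transformations, called a frame \cite{puny}. Canonicalization is the case of a single transformation \cite{kaba}.

This convenience can cost continuity, as was noticed for permutations in \cite{zhang}. Dym, Lawrence and Siegel \cite{DLS} proved that for $d\ge2$, the only $S_n$-frame on $\RR^{d\times n}$ that preserves continuity consists of all $n!$ permutations. They also ruled out continuous canonicalizations for $SO(d)$ and $O(d)$ (see also \cite{baker}), and continuous frames of bounded size for $SO(2)$. Their remedy is to use weighted frames, whose size was recently studied further in \cite{baris}.

Unweighted frames nevertheless remain in use, and one may hope that their discontinuities are too rare to matter. Sanchez et al.\ \cite{lexican} give a canonicalization that is locally Lipschitz almost everywhere, and measure experimentally how often small perturbations cause a jump. Sverdlov et al.\ \cite{sverdlov} compare discontinuous canonicalizations through covering numbers. These works do not determine how far from the data the discontinuities of a well-designed frame can be kept.

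In this paper we answer that question for Gaussian point clouds. We call the distance from an input to the nearest discontinuity its \emph{margin}, and write $P_G(N,\eps)$ for the least probability of margin at most $\eps$ among frames of size at most $N$. In these terms, the impossibility theorems of \cite{DLS} say that the margin vanishes somewhere. We strengthen them to matching upper and lower bounds on $P_G(N,\eps)$ for all $\eps>0$.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Limitations of permutation frames:} For every frame of size $N\le n!/2^n$, most clouds have margin $O(n^{-1/2-1/d}N^{1/(2dn)})$. We also give a quantitative impossibility theorem for all finite linear groups without reflections.
\item \textbf{Optimal permutation frames:} We construct frames that attain this bound, with a sharp logarithmic correction when $d=2$. In $\RR^3$ the best canonicalization has typical margin $n^{-5/6}$, while lexicographic sorting has typical margin $n^{-2}$.
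\item \textbf{Optimal rotation frames:} For $SO(d)$ with $d\ge3$, passing from one rotation to two lowers the probability of margin at most $\eps$ from $\eps^2$ to $\eps^4$. No finite number of rotations improves on this order.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
\textbf{Action}&\textbf{Frame size}&\textbf{Order of $P_G(N,\eps)$, capped at $1$}\\\hline
$S_n$, $d\ge3$&$1\le N\le n!/2^n$&$\eps\,n^{1/2+1/d}N^{-1/(2dn)}$\\\hline
$S_n$, $d=2$&$1\le N\le n!/2^n$&$\eps\,nN^{-1/(4n)}\sqrt{\log(2+n/\log 2N)}$\\\hline
$SO(d)$, $d\ge3$&$N=1$;\quad $N\ge2$&$\eps^2$;\quad $\eps^4$\\\hline
$O(d)$, $d\ge3$&$N=1$;\quad $N=2,3$;\quad $N\ge4$&$\eps$;\quad $\eps^2$;\quad $\eps^4$\\\hline
$SO(2)$&$N\ge1$&$\eps^2$\\\hline
$O(2)$&$N=1$;\quad $N\ge2$&$\eps$;\quad $\eps^2$\\\hline
\end{tabular}
\caption{Every entry is both an upper and a lower bound, with constants depending only on $d$. The last four rows assume $n\ge d+4$.}
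\label{tab}
\end{table}

\subsection{Paper structure}
Section~\ref{sec:margin} defines the margin and treats general finite groups. Sections~\ref{sec:perm} and~\ref{sec:rot} state the results of Table~\ref{tab} and explain the ideas behind them. The appendices contain the complete proofs.

\section{Frames, discontinuities, and margins}\label{sec:margin}

\paragraph{Preliminaries} Let a compact group $G$ act orthogonally on a Euclidean space $V$, and let $\Vf$ be the set of points with trivial stabilizer. Our main example is $V=\RR^{d\times n}$, $d\ge 2$, with the Frobenius norm. Here $S_n$ permutes the columns $x_1,\dots,x_n$ of $X$, and $O(d)$ acts on the left.

A \emph{frame} assigns to each $X$ a nonempty set $\F(X)\subseteq G$, with $\F(gX)=g\F(X)$. Its \emph{size} is $\sup_{X\in\Vf}|\F(X)|$; we exclude the other inputs because $|\F(X)|$ is at least the order of the stabilizer. The frame average of a function $f$ is the invariant function
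\[
\I_\F[f](X)=\frac1{|\F(X)|}\sum_{g\in\F(X)}f(g^{-1}X)=:\int f\,d\nu_X .
\]
Where $\F(X)$ is infinite, $\nu_X$ may be any probability measure on the orbit that depends only on the orbit. Our results do not depend on this choice.

A random $X\in V$ is always standard Gaussian. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{defn}[Margin]
Let $D_\F$ be the set of points at which $\I_\F[f]$ is discontinuous for some continuous $f$. The margin of $X$ is $\rho(X)=\rho_\F(X)=\operatorname{dist}(X,D_\F)$. We set
\[
P_G(N,\eps)=\inf\{\PP(\rho_\F(X)\le\eps):\ \F\text{ is a frame of size at most }N\}.
\]
\end{defn}

The margin is invariant, and it is $1$-Lipschitz when $D_\F\ne\emptyset$. In particular, we need no measurability assumption on $\F$.

\begin{remark}[One smooth function suffices]
For almost every $a\in V$, the discontinuities of $\I_\F[e^{\langle a,\cdot\rangle}]$ are dense in $D_\F$, and so they define the same margin. Indeed, for $X\in D_\F$, compactness gives $X_k\to X$ with $\nu_{X_k}\to\nu'\ne\nu_X$. The Laplace transforms of $\nu'$ and $\nu_X$ are distinct analytic functions, so they differ almost everywhere. Apply this to a countable dense subset of $D_\F$.
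\end{remark}

For a finite group $G\subset O(V)$, the set $\Vf$ is connected exactly when $G$ contains no hyperplane reflection. Under this hypothesis, \cite[Theorem 2.8]{DLS} shows that a frame smaller than $G$ has a discontinuity. We begin with a quantitative version.

\begin{prop}\label{prop:finite}
Let $G\subset O(V)$ be finite and contain no hyperplane reflection. For every frame of size at most $N<|G|$ and every $\eps>0$,
\[
\PP(\rho\le\eps)\ge\frac{\lambda\eps}{1+\lambda\eps},\qquad \lambda=c\sqrt{\log\max\{2,|G|/N\}},
\]
where $c$ is an absolute constant.
\end{prop}

\section{Margins for permutations}\label{sec:perm}

Proposition~\ref{prop:finite} bounds the typical margin of an $S_n$-canonicalization by $C(n\log n)^{-1/2}$. The true value is polynomially smaller. Define
\[
\Lambda(N)=n^{1/2+1/d}\,N^{-1/(2dn)}\cdot
\begin{cases}1,&d\ge3,\\[2pt] \sqrt{\log\left(2+\dfrac{n}{\log 2N}\right)},&d=2.\end{cases}
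\]

\begin{thm}\label{thm:perm}
Let $S_n$ act on $\RR^{d\times n}$ with $d\ge2$, and let $1\le N\le n!/2^n$ and $\Lambda=\Lambda(N)$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $d$ and $\delta$, such that every frame of size at most $N$ satisfies
\[
\PP(\rho\le\eps)\ge(1-\delta)\,\frac{c_\delta\Lambda\eps}{1+c_\delta\Lambda\eps}\qquad\text{for all }\eps>0.
\]
\item[(b)] For each $\eps>0$, some frame of size at most $N$ satisfies $\PP(\rho\le\eps)\le C\Lambda\eps$.
\end{enumerate}
In particular, $c\min\{1,\Lambda\eps\}\le P_{S_n}(N,\eps)\le C\min\{1,\Lambda\eps\}$.
\end{thm}

Thus every frame has margin at most $C/\Lambda$ on $99\%$ of clouds, and some frame has margin at least $c/\Lambda$ on $99\%$ of clouds. For $d\ge3$, a gain of a factor $K$ over the best canonicalization requires $N\ge(cK)^{2dn}$ within this range of sizes.

\begin{proof}[Proof idea]
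Call two points equivalent if exchanging them leaves the frame unchanged. If a small box contains two inequivalent points, then moving the points inside that box can force a discontinuity. The effects of disjoint boxes add in squares, in analogy with the local exclusion estimates of Dyson and Lenard \cite{dyson}. The equivalence classes typically have $O(N^{1/n})$ points. A percolation argument then shows that their interfaces cross at least of order $nN^{-1/(dn)}$ boxes of side about $n^{-1/d}$. This gives (a), apart from the planar logarithm, which comes from unusually close pairs.

For (b), we order the cloud with the help of a noisy copy of it, called a template. Nearby clouds are made to share a template by correlated sampling \cite{holenstein}. This is the device behind the lattice tilings of small surface area in \cite{korw}; see \cite{bm} for permutation-symmetric lattice tilings. We adapt the noise at each point to the spacing of its neighbors. For large $N$ we only record the cube of a coarse grid in which each point lies, and let the noise grow with the distance to the walls.
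\end{proof}

\section{Margins for rotations}\label{sec:rot}

For rotations the rates do not depend on $n$. Define $\kappa$ as follows:
\begin{itemize}
\item $\kappa=1$ if $G=O(d)$ and $N=1$;
\item $\kappa=4$ if $d\ge3$, and either $G=SO(d)$ with $N\ge2$, or $G=O(d)$ with $N\ge4$;
\item $\kappa=2$ in all other cases.
\end{itemize}

\begin{thm}\label{thm:rot}
Let $G=SO(d)$ or $O(d)$ act on $\RR^{d\times n}$, where $d\ge2$ and $n\ge d+4$. For every finite $N\ge1$ and every $\eps>0$,
\[
c\min\{1,\eps\}^\kappa\le P_G(N,\eps)\le C\min\{1,\eps\}^\kappa .
\]
The constant $c$ is absolute, and $C$ depends only on $d$.
\end{thm}

In \cite{DLS} it was conjectured that $SO(d)$-frames of bounded size are discontinuous for every $d\ge2$. For $n\ge d+4$, the theorem gives the sharp quantitative form of that statement, with a lower bound that does not deteriorate as $N\to\infty$.

\begin{proof}[Proof idea]
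We place $X$ in a random $\kappa$-dimensional family of Gaussian clouds. Characteristic classes force the family to meet $D_\F$, and a Sobolev inequality turns this into a probability bound. For the construction, the obstruction to choosing one rotation in codimension two has order two, so it cancels for an unordered pair of rotations. The space of such pairs has trivial $\pi_2$, which pushes the discontinuities into codimension four.
\end{proof}

\section{Conclusion and open questions}

We have determined how often the unavoidable discontinuities of an unweighted frame must come close to a Gaussian input. For permutations, the margin of most inputs tends to zero polynomially in $n$, even for frames of size $n!/2^n$. For rotations, frames with at most four elements are already optimal up to constants.

Several questions remain. For $n!/2^n<N<n!$ we have only the one-sided bound of Proposition~\ref{prop:finite}, and we have not determined the dependence of the constants on $d$. Our constructions control the number of network evaluations, but we do not know whether optimal permutation frames can be computed in polynomial time. It would also be useful to have a theory that accounts for the sizes of the jumps as well as their locations.

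\appendix
\section*{Appendix structure}
Appendix~\ref{app:back} lists the classical results that we use. Appendix~\ref{app:proofs} proves Proposition~\ref{prop:finite}, the two parts of Theorem~\ref{thm:perm}, and Theorem~\ref{thm:rot}, in that order.

\section{Additional Background}\label{app:back}

\begin{enumerate}
\item[(F1)] \textbf{Gaussian isoperimetry.} If $\varphi\ge0$ is Lipschitz and $\PP(\varphi>0)\le1/k$ with $k\ge2$, then $\EE|\nabla\varphi|\ge c\sqrt{\log k}\,\EE\varphi$, with $c$ absolute. This follows from \cite{borell} and the coarea formula.
\item[(F2)] \textbf{Grids.} If $S$ contains at most half of the sites of $\{1,\dots,\ell\}^d$, and $\partial S$ is its edge boundary in this grid, then $|S|\le C|\partial S|^{d/(d-1)}$ \cite{bl}. Call two sites $*$-adjacent if their $\ell^\infty$-distance is one. A given site lies in at most $C^j$ $*$-connected sets of size $j$.
\item[(F3)] \textbf{Morrey's inequality.} On a fixed closed Riemannian manifold of dimension $k\le4$, every Lipschitz $\xi$ and every $0<\eps\le1$ satisfy $\max\xi^6\le C\eps^{-k}\int(\xi^6+\eps^6|\nabla\xi|^6)$. Here $C$ depends only on the manifold. This is the usual inequality, rescaled to a ball of radius $c\eps$.
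\item[(F4)] \textbf{Transfer.} If a finite group $\Gamma$ acts on a compact Hausdorff space $E$, then $E\to E/\Gamma$ induces an injection on rational \v Cech cohomology \cite[III.7.2]{bredon}.
\item[(F5)] \textbf{Tubes.} If $\Sigma\subset\RR^D$ is semialgebraic of codimension at least $k$, then $\PP(\operatorname{dist}(X,\Sigma)\le\eps)\le C_\Sigma\eps^k$ for $\eps\le1$. Indeed, by \cite{wongkew} the $\eps$-neighborhood of the Zariski closure of $\Sigma$ has volume $O(\eps^k)$ in each unit ball, uniformly in the center.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Let $U=\{\rho>0\}$. At $X\in U\cap\Vf$ the points $g^{-1}X$ are distinct, so continuity of $\nu$ forces $\F$ to be constant near $X$. The complement of $\Vf$ is a finite union of subspaces of codimension at least two, and removing it does not disconnect any component of $U$. Hence $\F|_{U\cap\Vf}$ extends to a locally constant equivariant map $\tilde\F$ on $U$. We have $0\notin U$, since otherwise equivariance would give $\tilde\F(0)=G$. In particular $\rho$ is finite.

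Put $\psi=\min\{\rho/\eps,1\}$, and for $A\subset G$ put $\psi_A=\psi\,\one_{\{\tilde\F=A\}}$. The functions $\psi_A$ are Lipschitz and sum to $\psi$, and $\sum_A|\nabla\psi_A|=|\nabla\psi|$ almost everywhere.

Call a measurable $w:U\to[0,\infty)$ \emph{admissible} if $\EE[w\psi]\le\EE|\nabla\psi|$ for every $\eps>0$. A combination of admissible functions, with nonnegative coefficients of sum at most one, is admissible.

Suppose that $w$ is admissible and $\PP(X\in U,\ w<\lambda)\le\delta$. With $p=\PP(\rho\le\eps)$, we have $\lambda(1-p-\delta)\le\EE[w\psi]\le p/\eps$. Therefore
\begin{equation}\label{eq:adm}
\PP(\rho\le\eps)\ge(1-\delta)\frac{\lambda\eps}{1+\lambda\eps}.
\end{equation}

Let $A$ be a value of $\tilde\F$. The subgroup $\{g:gA=A\}$ acts freely on $A$, so its order is at most $N$ and its index is at least $k=\max\{2,|G|/N\}$. The sets $\{\tilde\F=gA\}$ have equal measure, so $\PP(\psi_A>0)\le1/k$. By (F1), summed over $A$, the constant $c\sqrt{\log k}$ is admissible. Now apply \eqref{eq:adm} with $\delta=0$. \qed

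\subsection{Proof of Theorem~\ref{thm:perm}(a)}

We keep the notation of Appendix~\ref{app:finite}. If $\tilde\F(X)=A$, call two indices $i,j$ \emph{equivalent} when $i=j$ or $(ij)A=A$. This is an equivalence relation. The permutations preserving each class fix $A$, so the class sizes $n_\alpha$ satisfy
\begin{equation}\label{eq:classes}
\prod_\alpha n_\alpha!\le N.
\end{equation}

We say that a probability measure $\mu$ has \emph{scale} $b$ if $\int\varphi\,d\mu\le b\int|\nabla\varphi|\,d\mu$ for every Lipschitz $\varphi\ge0$ with $\mu(\varphi>0)\le1/2$.

\begin{lem}\label{lem:excl}
Let $I_0,\dots,I_k$ partition the indices. Let $\mu=\mu_0\otimes\dots\otimes\mu_k$ be an absolutely continuous probability measure on $V$, where $\mu_l$ governs the points indexed by $I_l$. For $l\ge1$, assume that $\mu_l$ is invariant under permuting these points and has scale $b_l$. Let $W(X)$ be the sum of $b_l^{-2}$ over those $l\ge1$ for which $I_l$ meets at least two classes. Then $\int\sqrt W\,\psi\,d\mu\le\int|\nabla\psi|\,d\mu$.
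\end{lem}

\begin{proof}
On $\{\tilde\F=A\}$ the function $W$ has a constant value $W_A$. Suppose that $i,j\in I_l$ are inequivalent for $A$, where $l\geq1$. Exchanging $x_i$ and $x_j$ maps $\{\psi_A>0\}$ into its complement. So, for any fixed positions of the points outside $I_l$, the function $\psi_A$ vanishes on at least half of the mass of $\mu_l$. Consequently
\[
b_l^{-2}\int\psi_A\,d\mu\le\int b_l^{-1}|\nabla_{I_l}\psi_A|\,d\mu .
\]
Summing over these $l$ and using Cauchy--Schwarz gives $W_A\int\psi_A\,d\mu\le\sqrt{W_A}\int|\nabla\psi_A|\,d\mu$. Divide by $\sqrt{W_A}$ when it is nonzero, and sum over $A$.
\end{proof}

The next lemma is a standard type of statement in percolation \cite{dp}. Its connectivity step uses the cycle-space method of \cite{timar}.

\begin{lem}\label{lem:grid}
Let $\Gamma\subset B=\{1,\dots,\ell\}^d$ have $*$-components $\gamma$. Then $B\setminus\Gamma$ contains a nearest-neighbor connected set, possibly empty, that omits at most $C\sum_\gamma|\gamma|^{d/(d-1)}$ sites of $B$.
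\end{lem}

\begin{proof}
The components of $B\setminus\gamma$ have total edge boundary at most $2d|\gamma|$. By (F2), those of size at most $|B|/2$ have total size at most $C|\gamma|^{d/(d-1)}$. Let $B_\gamma$ be the remaining component, or the empty set if there is none. It suffices to join any $u,v\in\bigcap_\gamma B_\gamma$ by a path avoiding $\Gamma$.

We add the components one at a time. Suppose that paths $P_1,P_2$ from $u$ to $v$ avoid sets $\Gamma_1,\Gamma_2$ respectively, and that no unit square of the grid meets both sets. Modulo two, $P_1+P_2$ is a sum of boundaries of unit squares. Add to $P_1$ those boundaries that meet $\Gamma_2$. The resulting chain avoids $\Gamma_1$. It also equals $P_2$ plus the other boundaries, so it avoids $\Gamma_2$. Its boundary is $u+v$, so it contains a path from $u$ to $v$.
\end{proof}

For $X\in U$, let $T_s$ be the number of points lying in classes of size at most $s$.

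\begin{lem}\label{lem:small}
For $0<\eta\le1/2$ and real $1\le s\le n/2$, there is an admissible $w$ such that
\[
\PP\big(X\in U,\ \ T_s\ge\eta n,\ \ w<c\,\eta^{10}n^{1/2+1/d}s^{-1/(2d)}\big)\le\eta .
\]
\end{lem}

\begin{proof}
Let $\theta=c_0\eta^4$, with $c_0=c_0(d)$ small, and let $m_0=(1-2\theta)(\theta n)^{1/d}$. If $m_0<2$, then $\eta^{10}n^{1/2+1/d}\le C$, and the admissible constant from Appendix~\ref{app:finite} suffices. Otherwise put
\[
\ell=\min\{\lfloor m_0\rfloor,\lceil(3s)^{1/d}\rceil\},\qquad m=\ell\lfloor m_0/\ell\rfloor .
\]
Then $2\le\ell\le Cs^{1/d}$ and $m_0/2\le m\le m_0$.

Divide $[\theta,1-\theta]^d$ into $m^d$ equal cubes. Their images under the coordinatewise Gaussian quantile map $\Phi^{-1}$ are our \emph{cells}. Group the cells into cubical \emph{blocks} of $\ell^d$ cells. Each cell contains on average the same number $\bar n$ of points, and $1/\theta\le\bar n\le n/m^d$.

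\textbf{The admissible function.} A \emph{domino} is a union of two cells sharing a facet. Call a domino \emph{mixed} if it contains inequivalent points, and call a cell mixed if it belongs to a mixed domino. Let $M$ be the number of mixed cells.

The dominoes split into $2d$ families, each with disjoint members. Fix one family and condition on the set of indices in each of its members. The conditional law is a product. The factor for a domino is the image of a standard Gaussian under coordinate maps $z\mapsto\Phi^{-1}(\alpha+\beta\Phi(z))$ with $\beta\le2/m$. Since $(\Phi^{-1})'\le C/\theta$ on $[\theta,1-\theta]$, (F1) shows that this factor has scale $C/(\theta m)$. Apply Lemma~\ref{lem:excl}, remove the conditioning, and average over the families. It follows that
\[
w=c\,\theta m\sqrt M
\]
is admissible. On the event $\ell M>\theta m^d$,
\[
w\ge c\,\theta^{3/2}m^{1+d/2}\ell^{-1/2}\ge c\,\theta^{5/2}n^{1/2+1/d}s^{-1/(2d)},
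\]
which is the required value. It remains to show that $\PP(\mathcal E,\ T_s\ge\eta n)\le\eta$, where $\mathcal E=\{X\in U,\ \ell M\le\theta m^d\}$.

\textbf{Few mixed cells imply large classes.} Let $Z$ be the sum of $|\gamma|^2$ over all $*$-connected sets $\gamma$ of cells in which at least half of the cells are empty. Any $j$ given cells are all empty with probability at most $e^{-j/\theta}$. By (F2), for small $c_0$,
\[
\EE Z\le m^d\sum_{j\ge1}j^2C^j2^je^{-j/(2\theta)}\le C\theta m^d .
\]

In each block $B$, apply Lemma~\ref{lem:grid} to the set of cells that are empty or mixed. Every $*$-component of this set is at least half empty or at least half mixed. Let $Z_B$ and $M_B$ be the contributions to $Z$ and $M$ from inside $B$. The number of omitted cells is then
\[
e_B\le\min\{\ell^d,\ CZ_B+CM_B^{d/(d-1)}\}\le C(Z_B+\ell M_B).
\]
If $e_B\le\ell^d/2$, call the connected set given by the lemma the \emph{core} of $B$. Otherwise $B$ has no core. The cells of a core are nonempty and unmixed, so all its points are equivalent. At most $2\sum_Be_B\le C(Z+\ell M)$ cells lie outside the cores.

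Let $T'$ count the points outside the cores, and suppose that $T'<\eta n$. If $\ell^d\ge3s$, every core contains at least $3s/2$ points. If $\ell^d<3s$, there is only one block, and its core contains more than $n/2\ge s$ points. In both cases $T_s\le T'<\eta n$. So it suffices to bound $\PP(\mathcal E,\ T'\ge\eta n)$.

On average at most $2d\theta n$ points lie in no cell. The numbers $n_Q$ of points in the cells $Q$ satisfy $\EE\sum_Qn_Q^2\le2m^d\bar n^2\le2n^2/m^d$. By Cauchy--Schwarz,
\[
\EE[T'\one_{\mathcal E}]\le2d\theta n+C\big(\EE Z+\theta m^d\big)^{1/2}\Big(\EE\sum_Qn_Q^2\Big)^{1/2}\le C\sqrt\theta\,n .
\]
This constant $C$ does not depend on $c_0$. For small $c_0$ the bound is therefore at most $\eta^2n$, and Markov's inequality finishes the proof.
\end{proof}

\paragraph{The main term.} Set
\[
q=\min\{n/2,\ e^3N^{1/n}\},\qquad s_j=qe^{-j},\qquad\eta_j=\beta e^{-j/(22d)}\qquad(j\ge0),
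\]
where $\beta=\beta(d,\delta)$ is chosen so that $\sum_j\eta_j\le\min\{\delta,1/10\}$. We claim that each $X\in U$ has $T_{s_j}\ge\eta_jn$ for some $j$. Such a $j$ necessarily has $s_j\ge1$.

Suppose not, and let $k_i$ be the size of the class of $i$. Then
\[
\sum_i\max\{0,\log(q/k_i)\}\le\sum_{j\ge0}T_{s_j}\le n/10 .
\]
If $q=e^3N^{1/n}$, this gives $\prod_\alpha n_\alpha!\ge\prod_i(k_i/e)\ge(qe^{-1.1})^n>N$. If $q=n/2$, then $T_{n/2}<n/10$, so one class contains more than $0.9n$ points. In that case
\[
\log\frac{n!}{\prod_\alpha n_\alpha!}\le\sum_i\log\frac n{k_i}\le n\log\frac{10}9+\frac n{10}\log2+\frac n{10}<n\log2 .
\]
Both conclusions contradict \eqref{eq:classes}, which proves the claim.

For $s_j\ge1$, let $w_j$ be given by Lemma~\ref{lem:small} for $(\eta_j,s_j)$. Then $w=\sum_j\eta_jw_j$ is admissible. Note that $\eta_j^{11}s_j^{-1/(2d)}=\beta^{11}q^{-1/(2d)}$ for every $j$. By the claim and a union bound,
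\[
w\ge c\beta^{11}n^{1/2+1/d}q^{-1/(2d)}\ge c_\delta\, n^{1/2+1/d}N^{-1/(2dn)}
\]
on $U$, outside a set of probability $\delta$. By \eqref{eq:adm}, this proves (a) for $d\ge3$.

\paragraph{The logarithm in the plane.} Let $d=2$ and $h=\log2N$, and let $K=K(\delta)$ be large. If $n/h\le(16K)^2$, the logarithmic factor is bounded and the main term suffices. Otherwise consider the dyadic lengths $b$ with
\[
Kh/n^2\le b^2\le1/n .
\]
There are at least $c\log(2+n/h)$ of them. Call a dyadic square $Q\subset[0,1]^2$ with such a side length \emph{split} if it contains exactly two points and they lie in different quadrants of $Q$. Split squares are pairwise disjoint.

Let $\Omega_Q\subset Q^2$ be the set of pairs in different quadrants. It is a union of twelve four-dimensional cubes, connected through their facets, and its shape is independent of $Q$. The Gaussian density is comparable to a constant on $[0,1]^2$. So the $L^1$ Poincar\'e inequality shows that the Gaussian measure conditioned on $\Omega_Q$ has scale $C\operatorname{side}(Q)$.

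Condition on the list of split squares together with their pairs of indices. Moving a pair within $\Omega_Q$ does not change this list. The conditional law is therefore a product of the form required by Lemma~\ref{lem:excl}. It follows that $c\sqrt W$ is admissible, where $W$ is the sum of $\operatorname{side}(Q)^{-2}$ over the split squares whose two points are inequivalent.

Let $S_b$ count the split squares of side $b$. Put $p_Q=\PP(x_1\in Q)\le1/(2\pi n)$ and $v_Q=\PP((x_1,x_2)\in\Omega_Q)\ge cb^4$. The square $Q$ is split with probability $\binom n2v_Q(1-p_Q)^{n-2}$, so $\EE S_b\ge cn^2b^2\ge cKh$. Two distinct squares of side $b$ are both split with probability
\[
\binom n2\binom{n-2}2v_Qv_{Q'}(1-p_Q-p_{Q'})^{n-4},
\]
which is at most $1+C/n$ times the product of the individual probabilities. By Chebyshev's inequality,
\[
\PP(S_b<\tfrac12\EE S_b)\le C/(Kh)+C/n\le\delta/2 .
\]
Hence, with probability at least $1-\delta$, at least half of the lengths $b$ have $S_b\ge\frac12\EE S_b$.

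By \eqref{eq:classes}, at most $\log_2N\le\frac14\EE S_b$ split squares contain an equivalent pair. Each of these lengths therefore contributes at least $cn^2$ to $W$, and so $W\ge cn^2\log(2+n/h)\geq c\Lambda^2$. Apply \eqref{eq:adm} once more. \qed

\subsection{Proof of Theorem~\ref{thm:perm}(b)}

A \emph{radius map} is an $S_n$-equivariant map $r:V\to[0,\infty)^n$ that is $C$-Lipschitz for the Euclidean norms. Put $J(X)=\sum_ir_i(X)^{-2}$. A cloud $Y$ with distinct points is a \emph{template} for $X$ if, after reordering $Y$, we have $|y_i-x_i|<r_i(X)$ for all $i$.

\begin{lem}\label{lem:template}
For each radius map there is a random, partially defined, invariant map $X\mapsto Y(X)$ such that $Y(X)$ is a template for $X$ wherever it is defined. For each $X$ and $\eps$, this map is defined and constant on the ball $B(X,2\eps)$ with probability at least $1-C\eps\sqrt{J(X)}$.
\end{lem}

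\begin{proof}
When all radii are positive, define
\[
f_i(X;y)=\omega\,r_i^{-d/2}\big(1-|y-x_i|/r_i\big)_+,\qquad
\varphi_X(Y)=\prod_if_i(X;y_i),\qquad
p_X(Y)=\frac1{n!}\sum_{g\in S_n}\varphi_X(gY)^2,
\]
where $\omega$ makes $\|f_i\|_2=1$. Then $p_X$ is a probability density carried by the templates for $X$, and $p_{gX}=p_X$. Take a Poisson process of points $(Y,u,\tau)\in V\times(0,\infty)^2$ with Lebesgue intensity. Among the points with $u<p_X(Y)$, select the one with least $\tau$, if it exists, and let $Y(X)$ be its first coordinate.

Fix $X$. We may assume that $\eps\sqrt J\le c$. For $X'\in B(X,2\eps)$ let $s_i=|x_i'-x_i|+|r_i(X')-r_i(X)|$. Then $\sum_i s_i^2\le C\eps^2$ and $s_i\le r_i/2$, so
\[
|f_i(X';\cdot)-f_i(X;\cdot)|\le s_ib_i,\qquad b_i=Cr_i^{-1-d/2}\one_{B(x_i,2r_i)},\qquad\sum_i\|b_i\|_2^2\le CJ .
\]
We use the inequality $\sum_{|I|=k}\prod_{i\in I}z_i\le(\sum_iz_i)^k/k!$ for $z_i\ge0$. Expanding the product and applying Cauchy--Schwarz in each degree gives
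\[
|\varphi_{X'}(Y)-\varphi_X(Y)|\le H(Y):=\sum_{k\ge1}\frac{(C\eps)^k}{\sqrt{k!}}\Big(\sum_{|I|=k}\prod_{i\in I}b_i(y_i)^2\prod_{i\notin I}f_i(X;y_i)^2\Big)^{1/2}.
\]
The function $H$ does not depend on $X'$. The same inequality gives
\[
\|H\|_2\le\sum_{k\ge1}\frac{(C\eps\sqrt J)^k}{k!}\le C\eps\sqrt J .
\]

Let $\bar H$ be the average of $2\varphi_XH+H^2$ over the reorderings of $Y$. Then $|p_{X'}-p_X|\le\bar H$ for all $X'$ in the ball, and $\beta:=\int\bar H\le C\eps\sqrt J$. Consider the Poisson point with least $\tau$ in the region $u<p_X(Y)+\bar H(Y)$. Its coordinates $(Y,u)$ are uniform in that region. With probability at least $(1-\beta)/(1+\beta)$ they satisfy $u<p_X(Y)-\bar H(Y)$, and then every $X'$ in the ball selects this point.
\end{proof}

\paragraph{Two labeling schemes.} Let $a_i$ and $a_i'$ be the distances from $x_i$ to its nearest and second nearest neighbors in $X$. For a parameter $0\le t\le n^{-1/d}$, put
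\[
\sigma_i=\min\{n^{-1/d},\ a_i',\ \max\{a_i,t\}\}.
\]
Two points of a template are \emph{twins} if they are within distance $t$ and each is the unique nearest neighbor of the other. The \emph{representative} of a point with a twin is the lexicographically smaller of the two. Any other point is its own representative.

\begin{itemize}
\item \textbf{Scheme I$(t)$.} Set $h_i=0$ and $r_i=\sigma_i/100$. Label each point of a template by its representative.
\item \textbf{Scheme II$(L)$}, for $L\ge n^{-1/d}$. Set $t=n^{-1/d}$, and take a uniformly shifted grid of half-open cubes of side $L$. Let $h_i$ be the distance from $x_i$ to the walls, and set $r_i=\max\{\sigma_i,h_i\}/100$. Label each point of a template by the cube containing its representative.
\end{itemize}

These are radius maps, by the cone argument of \cite{stone}. Cover $\RR^d$ by $C$ cones with apex $x_j$ and angular diameter less than $\pi/3$. When all pairwise distances differ, only the two points of a cone closest to $x_j$ can have $x_j$ as a first or second neighbor. So the Lipschitz maps $X\mapsto(a_i)_i$ and $X\mapsto(a_i')_i$ have derivatives of norm at most $C$ almost everywhere. The map $X\mapsto(h_i)_i$ is $1$-Lipschitz, and the coordinatewise minima and maxima change the constant by a bounded factor.

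\begin{lem}\label{lem:labels}
In either scheme, if $Y$ is a template for $X$, then all points of $Y$ in the open ball $B(x_i,r_i)$ have the same label.
\end{lem}

\begin{proof}
Order $Y$ so that $|y_j-x_j|<r_j$, and put $\Delta_j=|x_j-x_i|$. Each of $a_j,a_j',h_j$ exceeds the corresponding quantity for $i$ by at most $\Delta_j$. Hence $r_j\le r_i+\Delta_j/100$, and
\begin{equation}\label{eq:near}
0.99\Delta_j-r_i<|y_j-x_i|<1.01\Delta_j+r_i .
\end{equation}

Suppose first that $h_i\le10\sigma_i$, so that $r_i\le\sigma_i/10$. If $\Delta_j\ge\sigma_i$, then $|y_j-x_i|>8r_i$ by \eqref{eq:near}. At most one $j\ne i$ has $\Delta_j<\sigma_i$, and if there is one, then $\sigma_i\le t$. So the ball contains at most two points of $Y$. If it contains two, they are within $2r_i\le t$ of each other and more than $7r_i$ from all the others. Thus they are twins.

Suppose next that $h_i>10\sigma_i$. Then we are in Scheme II, with $r_i=h_i/100$ and $\sigma_i=\min\{t,a_i'\}$. Let $y\in Y\cap B(x_i,r_i)$ have a twin $y'$. If $\sigma_i=t$, then $|y-y'|\le t<h_i/10$. Otherwise some $j\ne i$ has $\Delta_j<h_i/10$. By \eqref{eq:near}, both $y_i$ and $y_j$ are then within $h_i/5$ of $y$. One of them differs from $y$, so $|y-y'|\le h_i/5$. In all cases, including that of a point without a twin, the representative of $y$ lies in the cube containing $x_i$.
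\end{proof}

Give $x_i$ the label provided by Lemma~\ref{lem:labels}, and order the labels lexicographically. Let $\F_Y(X)$ be the set of $g$ for which the labels of $g^{-1}X$ are nondecreasing. On the open set of clouds having $Y$ as a template, $\F_Y$ is equivariant and locally constant. Its cardinality is $\prod_\alpha m_\alpha!$, where the $m_\alpha$ are the multiplicities of the labels. This number depends only on $Y$, and we call it the \emph{size} of $Y$.

\paragraph{Sizes of templates.} In Scheme I$(0)$ there are no twins, so every template has size one. In general, let $\Pi(u)$ count the pairs $i<j$ with $|x_i-x_j|\le u$.

In Scheme I$(t)$, twins $y_i,y_j$ satisfy $|x_i-x_j|\le t+\max\{|x_i-x_j|,t\}/50$, and hence $|x_i-x_j|\le2t$. Every template for $X$ therefore has size at most $2^{\Pi(2t)}$.

In Scheme II$(L)$, the representative of $y_i$ is within $r_i+t\le2L$ of $x_i$. So points with equal labels are within $CL$ of each other. By the weighted AM--GM inequality, the size is at most
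\[
\prod_\alpha m_\alpha^{m_\alpha}\le\Big(\frac1n\sum_\alpha m_\alpha^2\Big)^n\le\big(1+2\Pi(CL)/n\big)^n .
\]

The Gaussian density is bounded, so $\EE\Pi(u)\le Cn^2u^d$ and $\operatorname{Var}\Pi(u)\le C(n^2u^d+n^3u^{2d})$. For a suitable $C_1=C_1(d)$, Chebyshev's inequality gives
\begin{equation}\label{eq:pairs}
\PP\big(\Pi(u)>C_1n^2u^d\big)\le\frac C{n^2u^d}+\frac Cn .
\end{equation}

\paragraph{Estimates for $J$.} We have $\PP(a_i\le u)\le Cnu^d$ and $\PP(a_i'\le u)\le C(nu^d)^2$. Integrating these tails gives
\[
\EE\sigma_i^{-2}\le Cn^{2/d}+Cn\int_t^{n^{-1/d}}u^{d-3}\,du .
\]
Write $J_t$ for $J$ in Scheme I$(t)$. Then
\begin{equation}\label{eq:JI}
\EE J_t\le Cn^{1+2/d}\quad(d\ge3),\qquad\EE J_t\le Cn^2\Big(1+\log\frac1{t\sqrt n}\Big)\quad(d=2,\ t>0).
\end{equation}
For $d=2$ and $t=0$, use $J_0\le J_{1/n}+C\sum_ia_i^{-2}\one_{\{a_i<1/n\}}$ together with
\[
\EE\Big(\sum_ia_i^{-2}\one_{\{a_i<1/n\}}\Big)^{3/4}\le\sum_i\EE\big[a_i^{-3/2}\one_{\{a_i<1/n\}}\big]\le Cn^{3/2}.
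\]
Thus in every dimension
\begin{equation}\label{eq:J0}
\big\|\sqrt{J_0}\big\|_{L^{3/2}}\le C\Lambda(1).
\end{equation}
In Scheme II$(L)$, the random shift gives $\PP(h_i\le u\mid X)\le2du/L$. Hence $\EE[r_i^{-2}\mid X]\le C/(\sigma_iL)$. Here $\EE\sigma_i^{-1}\le Cn^{1/d}$, so
\begin{equation}\label{eq:JII}
\EE J\le Cn^{1+1/d}/L .
\end{equation}

\paragraph{Choice of scheme.} Let $C_0=C_0(d)$ be large. We choose a scheme, and a set $\mathcal B$ of clouds outside which all templates have size at most $N$. In the first two cases, $\mathcal B$ is the exceptional event in \eqref{eq:pairs}.
\begin{enumerate}
\item If $N^{1/n}\ge C_0$, use Scheme II$(L)$ with $nL^d=N^{1/n}/C_0$. Then $\PP(\mathcal B)\le C/n$. Since $N^{1/n}\le n$, we also have $\Lambda(1)/\Lambda\le Cn^{1/4}\sqrt{\log n}$.
\item If $N^{1/n}<C_0$, $d=2$ and $\log N\ge\sqrt n$, use Scheme I$(t)$ with $t=c\sqrt{\log N}/n$ and $c$ small. Then $\PP(\mathcal B)\le Cn^{-1/2}$ and $\Lambda(1)/\Lambda\le C\sqrt{\log n}$.
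\item Otherwise use Scheme I$(0)$. Then $\mathcal B=\emptyset$ and $\Lambda(1)\le C\Lambda$.
\end{enumerate}
By \eqref{eq:JI}--\eqref{eq:JII}, in all three cases $\EE\sqrt J\le C\Lambda$. In all three cases we also have $\PP(\mathcal B)^{1/3}\Lambda(1)\le C\Lambda$.

Set $\F(X)=\F_{Y(X)}(X)$ if $Y(X)$ is defined and has size at most $N$. Otherwise use an independent copy of Scheme I$(0)$. If its template is undefined too, take all permutations that sort $X$ lexicographically. These alternatives are invariant conditions on $X$, so $\F$ is a frame of size at most $N$.

Suppose that the first template map is defined and constant on $B(X,2\eps)$. Then $\F$ is constant on this ball, provided that either $X\notin\mathcal B$ or the second template map is also defined and constant there. In that case $\rho(X)>\eps$. The success events constructed in Lemma~\ref{lem:template} are jointly measurable in $X$ and the auxiliary randomness. By H\"older's inequality and \eqref{eq:J0}, the total failure probability is at most
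\[
C\eps\Big(\EE\sqrt J+\EE\big[\one_{\mathcal B}\sqrt{J_0}\big]\Big)\le C\eps\big(\Lambda+\PP(\mathcal B)^{1/3}\Lambda(1)\big)\le C\Lambda\eps .
\]
By Fubini's theorem, some fixed value of the auxiliary randomness achieves this bound. \qed

\subsection{Proof of Theorem~\ref{thm:rot}}

\paragraph{Lower bound.} Write a cloud as $(z,R)$, where the real and imaginary parts of $z\in\CC^n$ are its first two rows and $R$ holds the other rows. Let $z_0,z_1,z_2,R$ have independent standard Gaussian real coordinates. For unit vectors $u\in\CC^3$ and $v\in\RR^2$, put
\[
X(u)=(u_0z_0+u_1z_1+u_2z_2,\ R),\qquad X'(v)=(v_0\operatorname{Re}z_0+v_1\operatorname{Re}z_1+i\operatorname{Im}z_0,\ R).
\]
Each of these clouds is standard Gaussian. The $d+4\le n$ real rows that define them are almost surely linearly independent, and then all these clouds have rank $d$.

Multiplying $u$ by a phase acts on $X(u)$ through $T=SO(2)\subset G$. Changing the sign of $v$ acts on $X'(v)$ by a reflection. So $\rho$ induces functions on $M_4=\CC P^2$, on $M_2=\CC P^1=\{u_2=0\}$, and, when $G=O(d)$, on $M_1=\RR P^1$.

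\begin{lem}\label{lem:top}
Let $\F$ have size at most $N<\infty$. Almost surely, the following hold.
\begin{enumerate}
\item[(i)] $\rho$ has a zero on $M_4$.
\item[(ii)] If $N=1$ or $d=2$, then $\rho$ has a zero on $M_2$.
\item[(iii)] If $G=O(d)$, then $\rho$ has a zero on $M_1$ when $N=1$, and on $M_1$ or $M_2$ when $N\le3$.
\end{enumerate}
\end{lem}

\begin{proof}
For a cloud of rank $d$, the element $g$ is a continuous function of $(X,g^{-1}X)$. So the uniform measure on $\F(X)$ varies continuously along any of our families on which $\rho>0$.

Suppose that $\rho>0$ on $M=\CC P^j$, where $j\in\{1,2\}$. Put $m=N!$, and repeat the elements of $\F(X(u))$ equally often to obtain an unordered $m$-tuple. The map from the compact space $G^m/S_m$ to empirical measures is an embedding, so this tuple is continuous in $u\in S^{2j+1}$. Define
\[
E=\{(u,g_1,\dots,g_m):\ (g_1,\dots,g_m)\text{ is an ordering of the tuple at }u\}/T .
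\]
This is a compact Hausdorff space with $E/S_m=M$.

The vector bundle $\zeta=S^{2j+1}\times_T\RR^d$ over $M$ is the sum of a Hopf line bundle $\mathcal L$ and a trivial bundle. Its pullback to $E$ is trivialized by sending $x\in\RR^d$ to $g_1^{-1}x$. By (F4), the rational characteristic classes of $\zeta$ vanish.

We compare this with the standard computations in \cite{ms}. For $j=2$ we have $p_1(\zeta)=c_1(\mathcal L)^2\ne0$, which proves (i). For $j=1$ and $d=2$, the Euler class $c_1(\mathcal L)$ is nonzero. For $j=1$ and $N=1$, we have $E=M$, so $\zeta$ itself is trivial, contradicting $w_2(\zeta)\ne0$. This proves (ii).

For (iii), suppose that $\rho>0$ on $M_1$. The proportion of rotations in $\F(X'(v))$ is continuous and takes finitely many values, so it is constant. The map $v\mapsto-v$ replaces it by its complement, so it equals $1/2$. This is impossible if $N=1$.

Now let $N\le3$, and suppose that $\rho>0$ on $M_2$ as well. The two families share the cloud $(z_0,R)$, so the proportion is also $1/2$ for every $u\in S^3$. Each $\F(X(u))$ then contains exactly one rotation. It depends continuously and $T$-equivariantly on $u$, and so it trivializes $\zeta$ over $M_2$. This is again impossible.
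\end{proof}

By the lemma, there is $k\le\kappa$ such that $\rho$ has a zero on $M_k$ with probability at least $1/2$. Let $\eps\le1$ and $p=\PP(\rho\le\eps)$, and consider the random Lipschitz function $\xi=(1-\rho/\eps)_+$ on $M_k$. At each point of $M_k$ we have $\EE\xi^6\le p$.

To bound the gradient we use an observation of Maurey and Pisier \cite{pisier}. A unit tangent vector at $[u]$ is represented by a unit vector $u'$ that is Hermitian-orthogonal to $u$. The derivative of $X(u)$ in this direction is $(\sum_ju_j'z_j,0)$, and $\sum_ju_j'z_j$ is standard Gaussian and independent of $X(u)$. The analogous statement holds for $X'(v)$. The function $(1-\rho/\eps)_+$ is differentiable almost everywhere on $V$, with gradient of norm at most $\eps^{-1}\one_{\{\rho\le\eps\}}$. Therefore $\EE|\nabla\xi|^6\le C\eps^{-6}p$ at each point of $M_k$. Taking expectations in (F3) gives
\[
\tfrac12\le\EE\max\xi^6\le C\eps^{-k}p ,
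\]
with an absolute constant. Hence $p\ge c\eps^k\ge c\eps^\kappa$. The case $\eps>1$ follows by monotonicity.

\paragraph{Upper bound.} Let $A$ consist of the first $d+3$ columns of $X$. By (F5), it suffices to construct a frame that is continuous off a closed invariant set $\{A\in\Sigma\}$, where $\Sigma$ is semialgebraic, independent of $n$, and of codimension at least $\kappa$. On the exceptional set we choose a representative of each orbit, which gives size one on $\Vf$.

For $\kappa=1$, apply Gram--Schmidt to the first $d$ columns. For $\kappa=2$, apply it to the first $d-1$ columns, which are dependent only in codimension two. Then take the positively oriented completion for $SO(d)$, and both completions for $O(d)$. The case $\kappa=4$ needs the following lemma.

\begin{lem}\label{lem:pi2}
The space $S=(SO(3)\times SO(3))/S_2$ of unordered pairs has $\pi_2(S)=0$.
\end{lem}

\begin{proof}
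Since $SO(3)=S^3/\{\pm1\}$, the space $S$ is the quotient of $S^3\times S^3$ by the group of order eight generated by the sign changes and the swap. Let $H$ be the subgroup generated by $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-y,-x)$. It has index two, and no element outside $H$ has a fixed point. So $\tilde S=(S^3\times S^3)/H$ is a double cover of $S$.

Put $s=(x+y)/2$ and $t=(x-y)/2$. Then $s\perp t$ and $|s|^2+|t|^2=1$, and $H$ changes the signs of $s$ and $t$ independently. Thus $\tilde S$ is the double mapping cylinder of the two projections $\RR P^3\leftarrow Q\to\RR P^3$, where $Q$ is the space of ordered pairs of orthogonal lines in $\RR^4$.

The space of orthonormal pairs in $\RR^4$ is $S^3\times S^2$, which is simply connected. Hence $\pi_1(Q)=\{\pm1\}^2$, and this group maps isomorphically to $\pi_1(\RR P^3)^2$. Van Kampen's theorem gives $\pi_1(\tilde S)=0$. Since $H_2(\RR P^3;\mathbb Z)=0$, the Mayer--Vietoris sequence gives $H_2(\tilde S;\mathbb Z)=0$. By the Hurewicz theorem, $\pi_2(S)=\pi_2(\tilde S)=0$.
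\end{proof}

Let $d\ge3$. The quotient $\mathcal G=\{A:AA^T=I\}/G$ is the oriented or unoriented Grassmannian, of dimension $3d$. The formula $\pi(A)=[(AA^T)^{-1/2}A]$ defines a semialgebraic submersion from the matrices of rank $d$ onto $\mathcal G$. Choose a semialgebraic triangulation of $\mathcal G$, and let $\mathcal G_0$ be its $(3d-4)$-skeleton. Let $\Sigma$ be the union of $\pi^{-1}(\mathcal G_0)$ and the $d\times(d+3)$ matrices of rank less than $d$. This set is closed and invariant, and it has codimension at least four.

The complement $\mathcal G\setminus\mathcal G_0$ deformation retracts onto a three-dimensional complex $K$. Indeed, $K$ is the subcomplex of the barycentric subdivision spanned by the barycenters of the simplices outside $\mathcal G_0$. It therefore suffices to define the frame on the principal $G$-bundle over $K$.

Let $G_3=SO(3)$ if $G=SO(d)$, and $G_3=O(3)=SO(3)\times\{\pm I\}$ if $G=O(d)$. The Stiefel manifold $G/G_3$ is $2$-connected, so the structure group over $K$ reduces to $G_3$. Through the projection $G_3\to SO(3)$, we obtain associated bundles with fibers $SO(3)$ and $S$.

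The $SO(3)$-bundle has a section over the $1$-skeleton. Taking this section twice gives a section of the $S$-bundle. Over the boundary of a $2$-cell, the latter is the image in $S$ of a loop $(\gamma,\gamma)$. The loops $(\gamma,1)$ and $(1,\gamma)$ have the same image in $S$. So our loop is homotopic to the image of $(\gamma^2,1)$, which is contractible because $\pi_1(SO(3))=\mathbb Z/2$. The section thus extends over the $2$-cells, and by Lemma~\ref{lem:pi2} it extends over all of $K$.

This section is a continuous $G_3$-equivariant choice of an unordered pair $\{g_1,g_2\}$ in $SO(3)$. Take the frame to be $\{g_1,g_2\}$ for $SO(d)$, and $\{\pm g_1,\pm g_2\}\subset O(3)$ for $O(d)$, and extend it $G$-equivariantly. The uniform measure on this set varies continuously, including where $g_1=g_2$. We obtain frames of sizes at most $2$ and $4$, respectively, that are continuous off $\Sigma$. \qed

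\end{document}
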